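# A Short Proof of the Regret Bound in Adversarial Lipschitz Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillard and Munos bounded the regret of continuous exponential weights against Lipschitz rewards, both in expectation and with high probability. We derive both bounds from a single exponential moment inequality. The point is that the played action and the integration variable of the potential are independent draws from the same density, so they can be exchanged. The proof requires no concentration inequality, no second-order expansion of the weights, no auxiliary pyramid function and no case distinction. It covers every dimension, norm, learning rate and confidence level of the original theorem, with no loss in the constants.

## Introduction

A learner and an adversary play for $T$ rounds on a set $\Theta\subset\mathbb R^d$. In round $t$ the learner picks $\theta_t\in\Theta$ while the adversary picks $f_t:\Theta\to[0,1]$. The learner then earns $f_t(\theta_t)$ and observes all of $f_t$. Each $f_t$ is $\lambda$-Lipschitz for a fixed norm $\|\cdot\|$, where $\lambda>0$. The **cumulative regret** against $\theta$, and its worst value, are

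$$R_t(\theta)\stackrel{\rm def}{=}\sum_{i=1}^t\big(f_i(\theta)-f_i(\theta_i)\big),\qquad R_T^*\stackrel{\rm def}{=}\sup_{\theta\in\Theta}R_T(\theta).$$

The main theorem of Maillard and Munos [1, Theorem 1] says that, under a geometric condition on $\Theta$, exponential weighting has regret $O(\sqrt{dT\ln(d\lambda T)})$ in expectation and with high probability. This note gives a simpler proof.

**Previous results.** The proof in [1] has three parts:

1. A second-order expansion bounds the total weight from above in terms of the learner's *mean* rewards.
2. A pyramid fitted under the final weight function bounds the total weight from below. A separate lemma integrates this pyramid.
3. The Hoeffding–Azuma inequality converts mean rewards into *realized* rewards.

The simplest arguments we know replace the pyramid by one small neighbourhood of the comparator. This device is familiar from the convex setting [2, 3], and it is applied to Lipschitz or piecewise Lipschitz functions in [4, 5, 6], under other geometric hypotheses. It shortens the second part. The first part remains, and a high probability bound still calls for the third (see [7, Lemma 4.1]).

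The closest work on the probabilistic side is by Luo and Schapire [8, Sections 3.3–3.4]. For finitely many actions, they avoid Azuma's inequality by putting the realized regret into the potential, which then grows in expectation by a factor of at most $\cosh\eta$ per round, where $\eta$ is the learning rate. We borrow this choice of potential. As they point out, their bound for exponential weights requires tuning the algorithm to the confidence level. The theorem of [1] concerns all confidence levels at each fixed $\eta$.

**Motivations.** The first and third parts above make the same kind of estimate twice. Each compares an exponential moment of $f_t$ with the mean of $f_t$, and the means cancel when the two estimates are added. It should therefore be possible to do without the means.

**What we do.** We replace the first and third parts by one exchange of variables, applied to a power of the potential. Exchanging two independent copies is the classical symmetrization trick (see [9, Chapter 2]). Here the potential already contains the second copy, and the freedom to choose the power covers all confidence levels. For the second part we use one ball with an exponentially distributed radius. This is the layer-cake formula, which [1] applies to the pyramid.

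Section 1 states the theorem and Section 2 compares the proofs. Appendix A contains the complete proof, which uses only Fubini's theorem and the inequalities of Jensen and Markov.

## 1 The regret bound under full information

Let $\mu$ be Lebesgue measure, and assume $0<\mu(\Theta)<\infty$ so that the algorithm is defined. Write $B(\theta,r)$ for the closed ball of radius $r$ around $\theta$.

### 1.1 The algorithm

Figure 1 recalls the forecaster that [1] calls ALF.

> **Parameter:** $\eta>0$.
>
> In round $t=1,\dots,T$:
>
> (1) Draw $\theta_t$ from the probability density $p_t(x)\propto\exp\big(\eta\sum_{i<t}f_i(x)\big)$ on $\Theta$.
>
> (2) Earn $f_t(\theta_t)$ and observe $f_t$.

**Fig. 1.** The ALF algorithm.

The adversary may randomize and may react to earlier rounds. Simultaneous play means that, conditionally on the earlier rounds and on $f_t$, the action $\theta_t$ has density $p_t$. We write $\mathbb E_t$ for this conditional expectation. Since $R_T$ is continuous, $R_T^*$ is a supremum over a countable dense set, and hence is measurable.

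**Geometry of the domain.** As in [1], $\Theta=\Theta_d$ belongs to a family of domains indexed by dimension.

**Definition 1** ([1]). *Set*

$$\kappa(d)\stackrel{\rm def}{=}\sup_{\theta\in\Theta_d,\ r>0}\frac{\min\big[\mu(B(\theta,r)),\,\mu(\Theta_d)\big]}{\mu(B(\theta,r)\cap\Theta_d)}.$$

**Assumption A1** ([1]). For some constants $\kappa,\kappa'>0$ and $\alpha\ge0$, the inequalities $\kappa(d)\le\kappa^d$ and $\mu(B(\theta,r))\ge(r/(\kappa'd^\alpha))^d$ hold for every $d\ge1$, $r>0$ and $\theta\in\mathbb R^d$.

We use the assumption in the form

$$\mu\big(B(\theta,r)\cap\Theta\big)\ \ge\ \kappa^{-d}\min\Big[\Big(\frac{r}{\kappa'd^\alpha}\Big)^d,\ \mu(\Theta)\Big]\qquad(\theta\in\Theta,\ r>0).\tag{1}$$

### 1.2 The theorem

**Theorem 1** (ALF algorithm). *Suppose that A1 holds and that $\eta>0$ satisfies $(d^\alpha\eta\lambda T)^d\mu(\Theta)\ge1$. Put*

$$c\stackrel{\rm def}{=}2\kappa\max(\kappa',1),\qquad D\stackrel{\rm def}{=}\frac1\eta\Big[d\ln(cd^\alpha\eta\lambda T)+\ln\mu(\Theta)\Big].$$

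*Then*

$$\mathbb E R_T^*\le D+\frac{T\eta}{2},\tag{2}$$

*and for every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$R_T^*\le D+\max\Big[T\eta,\ \sqrt{2T\ln(1/\beta)}\Big].\tag{3}$$

*If moreover $\mu(\Theta)=1$ and $\eta=\big(\frac dT\ln(cd^\alpha\lambda T)\big)^{1/2}\le1$, then*

$$\mathbb E R_T^*\le\tfrac32\sqrt{dT\ln(cd^\alpha\lambda T)},$$

*and with probability at least $1-\beta$,*

$$R_T^*\le2\sqrt{dT\ln(cd^\alpha\lambda T)}+\sqrt{2T\ln(1/\beta)}.$$

This contains Theorem 1 of [1]. That theorem assumes in addition that $\eta\le1$. It bounds $\sup_\theta\mathbb ER_T(\theta)$, which is at most $\mathbb ER_T^*$, by $D+T\eta$. It has a sum in place of the maximum in (3), and $2$ in place of $\frac32$. We make no claim that our slightly smaller constants are optimal.

*Remark 1.* In [1] the tuned bound is deduced from the general one, so it inherits the condition $(d^\alpha\eta\lambda T)^d\mu(\Theta)\ge1$. This condition cannot simply be deleted. Take $d=T=1$ and $\Theta=[0,1]$ with the absolute value, so that $\alpha=0$ and $c=4$ are admissible, and let $f_1(x)=\lambda x$. As $\lambda\downarrow1/4$, the tuned bound tends to $0$, whereas $\mathbb ER_1(1)=\lambda/2>1/8$.

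## 2 Comparison with earlier proofs

### 2.1 The probabilistic part

All of Theorem 1 follows from the inequality

$$\mathbb E\,e^{s(R_T^*-D)}\le e^{Ts^2/2}\qquad\text{for every }s\ge\eta.\tag{4}$$

The usual route follows two processes, the total weight and the martingale of sampling errors. Each needs its own one-step estimate and its own induction over time, the second induction being the proof of Azuma's inequality. We follow one process and make one estimate, display (5) below. The learner's mean reward never appears.

The case $s=\eta$ of (4) is the continuous counterpart of the estimate in [8]. Alone, it gives $R_T^*\le D+T\eta/2+\ln(1/\beta)/\eta$ with probability at least $1-\beta$. This is weaker than the bound of [1] whenever $\ln(1/\beta)\ge3T\eta^2$. In (4), the exponent $s$ belongs to the analysis, so it can depend on $\beta$ while the algorithm stays fixed.

### 2.2 The geometric part

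The random radius replaces the choice of a maximizer, the Lipschitz estimate for the exponentiated reward, the pyramid, and the two cases of the integration lemma in [1].

For $d\ge2$, the familiar fixed ball would do as well. Taking $u=1$ in (6) below bounds the integral in (7) from below by $2^dV/e\ge V$. For $d=1$, however, the best that (6) yields from one ball is $2V/e<V$, which loses the constant $c$. The random radius treats all dimensions at once.

## 3 Conclusion

The expected and the high probability regret bounds of ALF are two consequences of (4). That inequality rests on the symmetry between two draws from $p_t$ and on the volume of a random ball. Only the latter involves the Lipschitz condition or the shape of $\Theta$.

## A Proof of Theorem 1 (ALF algorithm)

Define

$$Z_t\stackrel{\rm def}{=}\frac1{\mu(\Theta)}\int_\Theta e^{\eta R_t(x)}\,dx,\qquad\text{so that } Z_0=1.$$

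**Exchanging two draws.** The learner's past rewards do not depend on $x$, so $p_t(x)\propto e^{\eta R_{t-1}(x)}$. Therefore

$$\frac{Z_t}{Z_{t-1}}=\int_\Theta e^{\eta(f_t(x)-f_t(\theta_t))}\,p_t(x)\,dx.$$

Let $s\ge\eta$. Apply Jensen's inequality to the convex map $z\mapsto z^{s/\eta}$, and then integrate over $\theta_t\sim p_t$:

$$\begin{aligned}
\mathbb E_t\Big[\Big(\frac{Z_t}{Z_{t-1}}\Big)^{s/\eta}\Big]
&\le\iint e^{s(f_t(x)-f_t(y))}\,p_t(x)p_t(y)\,dx\,dy\\
&=\iint\cosh\big(s(f_t(x)-f_t(y))\big)\,p_t(x)p_t(y)\,dx\,dy\ \le\ \cosh s.
\end{aligned}\tag{5}$$

The equality comes from exchanging $x$ and $y$ and averaging the two expressions. The last inequality uses $|f_t(x)-f_t(y)|\le1$. Also $\cosh s\le e^{s^2/2}$, because $(2k)!\ge2^kk!$. Iterating (5) thus gives

$$\mathbb E\big[Z_T^{s/\eta}\big]\le e^{Ts^2/2}.$$

**A ball of random radius.** Fix $\theta\in\Theta$, and put $a=\eta\lambda T$ and $V=(cd^\alpha a)^{-d}$. By (1) and the hypothesis $\mu(\Theta)\ge(d^\alpha a)^{-d}$, for every $u>0$,

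$$\mu\big(B(\theta,u/a)\cap\Theta\big)\ \ge\ \Big(\frac{\min(u/\kappa',1)}{\kappa d^\alpha a}\Big)^d\ \ge\ V\,\big(2\min(u,1)\big)^d.\tag{6}$$

Let $U$ be an exponential random variable of mean $1$. Then $e^{-a\|x-\theta\|}=\mathbb P\big(x\in B(\theta,U/a)\big)$ and $\mathbb E[2\min(U,1)]=2-2/e\ge1$. Fubini's theorem, (6) and Jensen's inequality give

$$\int_\Theta e^{-a\|x-\theta\|}\,dx=\mathbb E\,\mu\big(B(\theta,U/a)\cap\Theta\big)\ \ge\ V\,\mathbb E\big[(2\min(U,1))^d\big]\ \ge\ V.\tag{7}$$

For every outcome of the game, the function $\eta R_T$ is $a$-Lipschitz. Hence

$$Z_T\ \ge\ \frac{e^{\eta R_T(\theta)}}{\mu(\Theta)}\int_\Theta e^{-a\|x-\theta\|}\,dx\ \ge\ \frac{V}{\mu(\Theta)}\,e^{\eta R_T(\theta)}=e^{\eta(R_T(\theta)-D)}.$$

Taking the supremum over $\theta$ gives $e^{s(R_T^*-D)}\le Z_T^{s/\eta}$, which proves (4).

**Choosing $s$.** With $s=\eta$, Jensen's inequality turns (4) into (2). With $s=\max\big[\eta,\sqrt{2\ln(1/\beta)/T}\big]$, Markov's inequality and (4) give

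$$\mathbb P\big(R_T^*-D>Ts\big)\le e^{-Ts^2}\,e^{Ts^2/2}\le\beta,$$

which is (3). Finally, for $\mu(\Theta)=1$ and the tuned value $\eta\le1$,

$$D\le\frac d\eta\ln(cd^\alpha\lambda T)=T\eta=\sqrt{dT\ln(cd^\alpha\lambda T)}.$$

Substituting this into (2) and (3) gives the last two claims. ∎
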